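# A DIRECT CONVERGENCE PROOF FOR AN INEXACT PROXIMAL POINT ALGORITHM IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give short proofs of the convergence theorems of Amir and Petrot for an inexact proximal point algorithm with a locally Lipschitz vector objective on a closed subset of $\mathbb R^n$. If the regularization parameters are bounded above and the relative errors stay below a constant less than one, then every cluster point is Pareto-Clarke critical. If, in addition, the set is convex, the objective is quasiconvex, the usual completeness assumption holds and the relative errors are square summable, then the whole sequence converges. Both proofs rest on one inequality, read off from the definition of an iterate. They use no multipliers and no subdifferential calculus.

**KEYWORDS:** Multiobjective optimization; Inexact proximal point algorithm; Locally Lipschitz function; Quasiconvex function; Pareto-Clarke critical point.

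**AMS Subject Classification:** 90C29, 90C26, 49J52.

## 1. Introduction

Many decision problems involve several objectives that cannot be minimized at the same point. One then looks for points at which the objectives cannot all be improved or, without convexity, for points that have this property to first order.

Let $I=\{1,\dots,m\}$, and let $\mathbb R^m_+$ and $\mathbb R^m_{++}$ be the sets of vectors with nonnegative and with positive coordinates. We write $y\preceq z$ if $z-y\in\mathbb R^m_+$, and $y\prec z$ if $z-y\in\mathbb R^m_{++}$. The problem under study is
$$\min_{x\in C}F(x),\tag{1.1}$$
where, throughout, $C\subset\mathbb R^n$ is nonempty and closed and $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is locally Lipschitz.

In 2005, Bonnel, Iusem and Svaiter [6] introduced a proximal point method for convex vector problems and analyzed it by scalarization. In 2015, Bento, Ferreira and Sousa Junior [5] treated objectives that are maxima of smooth functions, assuming convexity of the sublevel sets met by the method. In 2018, Bento et al. [3] reached locally Lipschitz objectives by applying a Fritz John condition to each subproblem. In 2020, Amir and Petrot [1] extended this approach to inexact iterates. They proved that cluster points are Pareto-Clarke critical [1, Theorem 4.1] and that the whole sequence converges in the quasiconvex case [1, Theorem 4.2]. An inexact Riemannian method appears in [4]. In 2024, Bento et al. [2] studied the exact method through a Fritz John condition with limiting subgradients.

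The proofs in [1, 2, 3] follow a common plan. A multiplier rule is obtained from exact penalization and subdifferential calculus, and the steps are shown to tend to zero. Convergent subsequences of multipliers, subgradients and normal vectors are then extracted, and a limit is taken in the multiplier rule.

In this paper, we prove both theorems of [1] without any of these steps. We compare each iterate with one fixed point that is at least as good as the cluster point, and pass to the limit in the resulting inequality between function values. Directional derivatives enter only once, at the cluster point itself. The argument also needs fewer hypotheses. The positive lower bounds on the regularization parameters and weights in [1, Theorem 4.1] are dropped, and summability of the errors in [1, Theorem 4.2] is weakened to square summability.

Several ingredients have earlier sources. Comparison with a fixed test point, combined with monotonicity of the values, is a familiar device for exact scalar methods; see Razaviyayn, Hong and Luo [11]. The fact that a point improving on a cluster point is feasible for every subproblem is used in [5]. Our argument for full convergence is of quasi-Fejér type [8], as is the one in [1]. What we add is that a single comparison inequality handles the vector order, the inexactness and the constraint together, and yields both theorems.

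## 2. Preliminaries

This section contains only definitions; see [7, 10] for background. The norm is Euclidean.

The Clarke directional derivative of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is
$$f^\circ(x,v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}.$$
With $d_C$ denoting the distance to $C$, the Clarke tangent cone at $x\in C$ is $T_C(x):=\{v\in\mathbb R^n: d_C^\circ(x,v)=0\}$. A point $x\in C$ is a *Pareto-Clarke critical point* of $F$ in $C$ if
$$\max_{i\in I}f_i^\circ(x,v)\ge0,\qquad\forall v\in T_C(x).$$

Let $G=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$, $S\subset\mathbb R^n$ and $\epsilon\in\mathbb R^m_+$. A point $y\in S$ is an *$\epsilon$-quasi weak Pareto solution* for $G$ on $S$ if, for each $z\in S$, there is $i\in I$ with
$$g_i(z)+\epsilon_i\|z-y\|\ge g_i(y).\tag{2.1}$$
When $\epsilon=0$, it is called a *weak Pareto solution*.

The map $F$ is *convex* (resp. *quasiconvex*) if each $f_i$ is convex (resp. has convex sublevel sets). A set $A\subset\mathbb R^m$ is *$\mathbb R^m_+$-complete* if every sequence $\{y^k\}\subset A$ with $y^{k+1}\preceq y^k$ for all $k$ has a lower bound in $A$.

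## 3. A necessary optimality condition

The following condition is the only first-order fact we need.

**Proposition 3.1.** *Let $\bar x\in C$ and $K\ge0$ satisfy*
$$\max_{i\in I}\{f_i(z)-f_i(\bar x)\}\ge-K\|z-\bar x\|^2,\qquad\forall z\in C.\tag{3.1}$$
*Then $\bar x$ is a Pareto-Clarke critical point of $F$ in $C$.*

*Proof.* Let $v\in T_C(\bar x)$. Since $d_C(\bar x)=0$ and $d_C^\circ(\bar x,v)=0$, we have $d_C(\bar x+tv)=o(t)$ as $t\downarrow0$. So there are points $z_t=\bar x+tv+o(t)$ in $C$. By the Lipschitz property,
$$f_i(z_t)-f_i(\bar x)=f_i(\bar x+tv)-f_i(\bar x)+o(t)\le t f_i^\circ(\bar x,v)+o(t),\qquad i\in I.$$
Put $z=z_t$ in (3.1), whose right-hand side is then $O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives $\max_{i\in I} f_i^\circ(\bar x,v)\ge0$. □

## 4. Inexact proximal point algorithm

As in [1], fix numbers $0<\lambda_k\le b$, vectors $e^k\in\mathbb R^m_{++}$ with $\|e^k\|=1$, and relative errors $\sigma_k\in[0,1)$.

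### 4.1. Algorithm

INITIALIZATION: Pick $x^0\in C$.

STOPPING CRITERION: Stop if $x^k$ is a Pareto-Clarke critical point.

ITERATIVE STEP: Put $\Omega_k:=\{x\in C:F(x)\preceq F(x^k)\}$. Choose $x^{k+1}\in\Omega_k$ and $\epsilon^k\in\mathbb R^m_+$ such that $x^{k+1}$ is an $\epsilon^k$-quasi weak Pareto solution for
$$F+\frac{\lambda_k}{2}\|\cdot-x^k\|^2e^k\quad\text{on }\Omega_k,\tag{4.1}$$
and
$$\epsilon^k\preceq\sigma_k\frac{\lambda_k}{2}\|x^{k+1}-x^k\|e^k.\tag{4.2}$$

### 4.2. Existence of iterates

The standing assumption $0\prec F$ of [1] is covered by the next statement. It is not needed afterwards.

**Proposition 4.1.** *If some $f_i$ is bounded below on $C$, then the iterative step can always be performed.*

*Proof.* The $i$th component of the map in (4.1) is continuous and coercive on the nonempty closed set $\Omega_k$, so it has a minimizer there. Take this point as $x^{k+1}$, with $\epsilon^k=0$. □

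### 4.3. Convergence analysis

A finite run ends at a Pareto-Clarke critical point, so from now on $\{x^k\}$ is an infinite sequence generated by the algorithm. The sets $\Omega_k$ are closed and nested, and $x^l\in\Omega_k$ for $l\ge k$. Hence every cluster point of $\{x^k\}$ lies in
$$E:=\bigcap_{k\ge0}\Omega_k.$$
Define
$$s_k:=\|x^{k+1}-x^k\|,\qquad Q_k(z):=\|z-x^k\|^2-s_k^2+\sigma_ks_k\|z-x^{k+1}\|.$$

**Lemma 4.2.** *For every $k$ and every $z\in\Omega_{k+1}$,*
$$0\le\min_{i\in I}\{f_i(x^{k+1})-f_i(z)\}\le\frac b2\,Q_k(z).\tag{4.3}$$

*Proof.* The first inequality holds because $z\in\Omega_{k+1}$. Since also $z\in\Omega_k$, we may apply (2.1) to the subproblem (4.1). Together with (4.2), this gives an index $i$ such that
$$0\le f_i(x^{k+1})-f_i(z)\le\frac{\lambda_ke_i^k}{2}\big(\|z-x^k\|^2-s_k^2\big)+\epsilon_i^k\|z-x^{k+1}\|\le\frac{\lambda_ke_i^k}{2}\,Q_k(z).$$
As $0<\lambda_ke_i^k\le b$, we get $Q_k(z)\ge0$ and then (4.3). □

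The first theorem contains [1, Theorem 4.1].

**Theorem 4.3.** *Assume that $\sigma_k\le d<1$ for all $k$. Then every cluster point $\bar x$ of $\{x^k\}$ satisfies (3.1) with $K=\frac{b}{2(1-d)}$. In particular, $\bar x$ is a Pareto-Clarke critical point of $F$ in $C$.*

*Proof.* Let $z\in C$. We may assume that $F(z)\preceq F(\bar x)$, since otherwise the left-hand side of (3.1) is positive. As $\bar x\in E$, we then have $z\in E$.

Put $r_k:=\|z-x^k\|$. From $\|z-x^{k+1}\|\le r_k+s_k$ we obtain
$$Q_k(z)\le r_k^2+s_k\big(dr_k-(1-d)s_k\big)\le\frac{r_k^2}{1-d},$$
because the term $s_k(dr_k-(1-d)s_k)$ is nonpositive if $s_k\ge r_k/(1-d)$, and is at most $dr_k^2/(1-d)$ otherwise. Since $F(\bar x)\preceq F(x^{k+1})$, Lemma 4.2 gives
$$\min_{i\in I}\{f_i(\bar x)-f_i(z)\}\le K\|z-x^k\|^2,\qquad\forall k.$$
Letting $x^k\to\bar x$ along a subsequence proves (3.1), and Proposition 3.1 applies. □

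For full convergence we use the completeness assumption of [1].

**H1:** The set $(F(x^0)-\mathbb R^m_+)\cap F(C)$ is $\mathbb R^m_+$-complete.

The second theorem contains [1, Theorem 4.2], since $\sum_k\sigma_k<\infty$ implies $\sum_k\sigma_k^2<\infty$.

**Theorem 4.4.** *Assume that $C$ is convex, $F$ is quasiconvex, **H1** holds and $\sum_k\sigma_k^2<\infty$. Then $\{x^k\}$ converges to a Pareto-Clarke critical point of $F$ in $C$.*

*Proof.* Applied to $\{F(x^k)\}$, **H1** gives $E\ne\emptyset$. Fix $z\in E$ and $k$, and put $u:=z-x^{k+1}$ and $p:=2\langle u,x^{k+1}-x^k\rangle$. The convex set $\Omega_{k+1}$ contains $x^{k+1}$ and $z$, so Lemma 4.2 yields
$$0\le Q_k(x^{k+1}+tu)=t^2\|u\|^2+t\big(p+\sigma_ks_k\|u\|\big),\qquad 0<t\le1.$$
Dividing by $t$ and letting $t\downarrow0$, we get $p\ge-\sigma_ks_k\|u\|$. Therefore
$$\|z-x^k\|^2=\|u\|^2+p+s_k^2\ge\|u\|^2-\sigma_ks_k\|u\|+s_k^2\ge\Big(1-\frac{\sigma_k^2}{4}\Big)\|z-x^{k+1}\|^2.$$
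The product $P:=\prod_{j\ge0}(1-\sigma_j^2/4)$ is positive, and iterating the last inequality gives
$$P\|z-x^l\|^2\le\|z-x^k\|^2,\qquad\forall z\in E,\ \forall l\ge k.\tag{4.4}$$
Thus $\{x^k\}$ is bounded and has a cluster point $\bar x\in E$. With $z=\bar x$, the right-hand side of (4.4) can be made arbitrarily small by the choice of $k$, so $x^l\to\bar x$. Finally, $\sigma_k<1$ and $\sigma_k\to0$ imply $\sup_k\sigma_k<1$, so $\bar x$ is critical by Theorem 4.3. □

The next consequence is [1, Corollary 4.8] when $C=\mathbb R^n$.

**Corollary 4.5.** *If $F$ is convex and the assumptions of Theorem 4.4 hold, then $\{x^k\}$ converges to a weak Pareto solution of (1.1).*

*Proof.* Let $\bar x$ be the limit, and suppose that $\delta:=\min_{i\in I}\{f_i(\bar x)-f_i(z)\}>0$ for some $z\in C$. By convexity, (3.1) at the point $\bar x+t(z-\bar x)$ gives $t\delta\le Kt^2\|z-\bar x\|^2$ for $0<t\le1$. This fails for small $t$. □

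**Remark 4.6.** Property (3.1) is strictly stronger than Pareto-Clarke criticality. For $m=1$, $C=\mathbb R$ and $F(x)=1+\big||x|-1\big|$, the point $0$ is critical but satisfies (3.1) for no $K$. The property is a global vector form of proximal stationarity, which was recently established for cluster points of scalar proximal gradient methods in [9].

**Remark 4.7.** We have defined completeness through $\preceq$-decreasing sequences. This is the form used in [2], and it is how **H1** is applied in the proof of [1, Theorem 4.2]. The preliminaries of [1] define decreasing sequences through $\prec$ instead, and under that literal reading the theorem would be false. To see this, take
$$C=\mathbb R\times[0,1],\qquad F(\xi,\eta)=\big(1+\max\{\exp(-\xi),1-\eta\},\ 1+|\eta|\big).$$
The set $F(C)$ is bounded below and misses only the point $(1,2)$ of its closure. No $\prec$-decreasing sequence in $F(C)$ tends to $(1,2)$, so the strict form of **H1** holds.

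Let $\lambda_k=\sqrt2$, $e^k=(1,1)/\sqrt2$ and $\sigma_k=0$. Put $x^k=(\xi_k,1)$, where $\xi_0=0$ and $\xi_{k+1}-\xi_k=\exp(-\xi_{k+1})$. Then $x^{k+1}\in\Omega_k$ minimizes the first component of (4.1), so it is an admissible iterate. No $x^k$ is critical, because both Clarke derivatives are negative in the tangent direction $(1,-1)$. Yet $\xi_k\to\infty$.

## 5. Conclusion

The analyses in [1, 2, 3] differentiate the subproblems and then pass to the limit. We have reversed this order. The comparison inequality (4.3) passes to the limit directly and shows that cluster points are Pareto-Clarke critical whenever $\{\lambda_k\}$ is bounded and $\sup_k\sigma_k<1$. Applied along a segment, the same inequality gives convergence of the whole sequence for a quasiconvex objective on a convex set, under **H1** and square summable errors. Both theorems of [1] thus follow from the definitions and elementary inequalities.
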